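\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\ob}{ob}

\title{Violation sets and the classification of Carmo--Jones models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kjos-Hanssen has classified the finite models of the strongest version of Carmo and Jones' 1997 axioms for conditional obligation: apart from two trivial models, each is given by one forbidden world. We derive his theorem from a single five-step lemma, without assuming that the set of worlds is finite.

The same lemma answers a question of his. If closure under intersection is required only for jointly fulfillable obligations, then the finite models that have any obligations are given by an arbitrary set of forbidden worlds.
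\end{abstract}

\section{Introduction}

In 1997 Carmo and Jones \cite{CJ97} considered five conditions, now called 5(a)--(e), on a function $\ob$ that assigns to each context the propositions obligatory in it. Kjos-Hanssen found conflicts among these conditions \cite{KH96,KH17}, and in 2026 he determined all their finite models \cite[Theorem 6]{KH26}. His proof, the only earlier one known to us, passes through an explosion theorem and twenty lemmas, and is verified in \textsc{Lean}.

We will give a complete proof with one lemma. Under 5(a)(b)(d)(e), an obligation transfers to any other fulfillable demand, in any context, provided that each world violating the new demand already violates the old one. The derivation adapts that of \cite[Theorem 1.2]{KH17}. What we add is that the target context can be arbitrary, and that in this generality the lemma reduces the classification to a look at contexts with two worlds.

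We also use the lemma to classify the finite models when 5(c) is replaced by its weak version, a problem raised in \cite[Section 3]{KH26}. The proof of the main theorem does not depend on this supplement.

\section{The transfer lemma}

Let $W$ be a set of possible worlds, finite or infinite, and let $\ob:\mathscr P(W)\to\mathscr P(\mathscr P(W))$. We read $Y\in\ob(X)$ as ``$Y$ is obligatory in the context $X$''. The axioms, labeled as in \cite{KH26}, are the following statements about all $X,Y,Z\subseteq W$.
\begin{itemize}
	\item Axiom 5(a): $\emptyset\notin\ob(X)$.
	\item Axiom 5(b): $X\cap Y=X\cap Z$ implies $\bigl(Y\in\ob(X)\iff Z\in\ob(X)\bigr)$.
	\item Axiom 5(c): $Y,Z\in\ob(X)$ implies $Y\cap Z\in\ob(X)$.
	\item Axiom 5(d): $Y\subseteq X\subseteq Z$ and $Y\in\ob(X)$ imply $(Z\setminus X)\cup Y\in\ob(Z)$.
	\item Axiom 5(e): $Y\subseteq X$, $Z\in\ob(X)$ and $Y\cap Z\ne\emptyset$ imply $Z\in\ob(Y)$.
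\end{itemize}
Together they form the system CJ97. The weak axiom 5(c$^-$) of \cite{CJ02} is 5(c) with the additional hypothesis $X\cap Y\cap Z\ne\emptyset$.

\paragraph{The argument.}
In a context $X$, call $Y$ \emph{fulfillable} if $X\cap Y\ne\emptyset$, and call $X\setminus Y$ the \emph{violation set} of $Y$. Axiom 5(e) lets us shrink a violation set by discarding worlds from the context. Axiom 5(d) lets us put those worlds back without enlarging the violation set again.

\begin{lemma}\label{transfer}
	Assume 5(a)(b)(d)(e), and let $Y\in\ob(X)$. Then $X\cap Y\ne\emptyset$, and for all $X',Y'\subseteq W$,
	\[
		X'\cap Y'\ne\emptyset\ \text{ and }\ X'\setminus Y'\subseteq X\setminus Y
		\quad\Longrightarrow\quad Y'\in\ob(X').
	\]
\end{lemma}
\begin{proof}
	Put $G=X\cap Y$. By 5(b) we have $G\in\ob(X)$, so $G\ne\emptyset$ by 5(a). Given $X'$ and $Y'$ as in the hypothesis, put $E=X'\setminus Y'$. Then $G$ and $E$ are disjoint subsets of $X$, and we obtain in turn
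	\begin{align*}
		G&\in\ob(G\cup E) &&\text{by 5(e), as $G\cup E\subseteq X$ and $G\ne\emptyset$;}\\
		W\setminus E&\in\ob(W) &&\text{by 5(d), as $(W\setminus(G\cup E))\cup G=W\setminus E$;}\\
		W\setminus E&\in\ob(X') &&\text{by 5(e), as $X'\cap(W\setminus E)=X'\cap Y'\ne\emptyset$;}\\
		Y'&\in\ob(X') &&\text{by 5(b) and the same equality.}\qedhere
	\end{align*}
\end{proof}

The case $X'=X\setminus Y$ is the conditional explosion of \cite[Theorem 9]{KH26}: once a duty has been violated, everything still possible is obligatory. The general case also moves obligations between unrelated contexts, and it allows $E$ to be empty. This removes the need for the separate lemmas in \cite{KH26} on bad worlds, self-obligatory contexts, and the passage from global to local.

\paragraph{Classification.}
Lemma \ref{transfer} suggests describing a model by the worlds that may occur in violation sets.

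\begin{definition}\label{obF}
	For a set $F\subseteq W$ of \emph{forbidden worlds}, let
	\[
		\ob_F(X)=\{Y\subseteq W\mid X\cap Y\ne\emptyset\text{ and }X\setminus Y\subseteq F\}.
	\]
\end{definition}

\begin{theorem}[{\cite[Theorem 6]{KH26}} for finite $W$]\label{main}
	For any set $W$, a function $\ob:\mathscr P(W)\to\mathscr P(\mathscr P(W))$ satisfies 5(a)(b)(c)(d)(e) if and only if it has one of these forms:
	\begin{enumerate}
		\item[(i)] $\ob(X)=\emptyset$ for every $X$;
		\item[(ii)] $\ob(X)=\{Y\mid\emptyset\ne X\subseteq Y\}$ for every $X$;
		\item[(iii)] for some $a\in W$, $\ob(X)=\{Y\mid X\cap Y\ne\emptyset\text{ and }X\setminus\{a\}\subseteq Y\}$ for every $X$.
	\end{enumerate}
\end{theorem}

Form (ii) is $\ob_\emptyset$ and form (iii) is $\ob_{\{a\}}$. Together they say that $\ob=\ob_F$ with $|F|\le1$. For finite $W$, weakening 5(c) just removes this bound.

\begin{theorem}\label{weak}
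	Let $W$ be finite. A function $\ob:\mathscr P(W)\to\mathscr P(\mathscr P(W))$ satisfies 5(a)(b)(c$^-$)(d)(e) if and only if either $\ob(X)=\emptyset$ for every $X$, or $\ob=\ob_F$ for some $F\subseteq W$.
\end{theorem}

Theorem \ref{main} is proved in full in Appendix \ref{app:main}, and Theorem \ref{weak} in Appendix \ref{app:weak}.

\section{Conclusion}

The axioms of CJ97 play two roles. Axioms 5(a)(b)(d)(e) make the status of a fulfillable proposition depend only on its violation set, with smaller violation sets inheriting obligation from larger ones. The strong axiom 5(c) then leaves room for at most one violating world.

Weakening 5(c) allows more forbidden worlds, but by Theorem \ref{weak} a finite model still cannot rank one forbidden world above another. A finite semantics that does so, and keeps 5(a)(b)(c$^-$), must give up 5(d) or 5(e). This agrees with the proposal in \cite{KH17} to separate those two axioms.

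\section{Acknowledgments}

Besides the finite case of Theorem \ref{main} itself, three ingredients are due to Kjos-Hanssen. The sequence 5(e), 5(d), 5(e), 5(b) in Lemma \ref{transfer} is used in \cite[Theorem 1.2]{KH17} to pass from $A\in\ob(W)$ to $B\in\ob(W\setminus A)$ for sets $A,B$ in general position. The contradiction from two obligatory singletons appears, for a three-world model, in \cite[Theorem 10]{KH96} and again in \cite[Lemmas 10 and 11]{KH26}. The set $Q$ below consists of the worlds called \emph{quasibad} in \cite[Definition 14]{KH26}. No result of these papers is assumed in our proofs.

\appendix

\section{Proof of the classification of CJ97}\label{app:main}

\begin{proof}[Proof of Theorem \ref{main} (uses Lemma \ref{transfer})]
	Suppose that $\ob$ satisfies the five axioms and is not of form (i). Let
	\begin{equation}\label{Q}
		Q=\bigcup\{X\setminus Y\mid X\subseteq W,\ Y\in\ob(X)\}.
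	\end{equation}
	Obligations are fulfillable by the lemma, so $\ob(X)\subseteq\ob_Q(X)$ for all $X$.

	Suppose $a,b\in Q$ are distinct. In the context $\{a,b\}$, the proposition $\{b\}$ is fulfillable, and its violation set $\{a\}$ is contained in that of some obligation. The lemma gives $\{b\}\in\ob(\{a,b\})$, and by symmetry $\{a\}\in\ob(\{a,b\})$. Then $\emptyset\in\ob(\{a,b\})$ by 5(c), contrary to 5(a). Hence $|Q|\le1$.

	If the union of a nonempty family of sets has at most one element, then it belongs to the family. Thus $Q=X_0\setminus Y_0$ for some $X_0$ and $Y_0\in\ob(X_0)$. Applied to this obligation, the lemma says that $\ob_Q(X)\subseteq\ob(X)$ for all $X$. So $\ob=\ob_Q$, which is of form (ii) or (iii).

	\medskip
	Conversely, form (i) satisfies the axioms trivially. For every $F\subseteq W$, the function $\ob_F$ satisfies
	\begin{itemize}
		\item 5(a), because $\emptyset$ is never fulfillable;
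		\item 5(b), because $X$ and $X\cap Y$ determine $X\setminus Y$;
		\item 5(d), because for $\emptyset\ne Y\subseteq X\subseteq Z$ the proposition $(Z\setminus X)\cup Y$ is fulfillable in $Z$, with violation set $X\setminus Y$;
		\item 5(e), because $Y\cap Z\ne\emptyset$ is assumed and $Y\subseteq X$ gives $Y\setminus Z\subseteq X\setminus Z$.
	\end{itemize}
	For 5(c), let $|F|\le1$ and $Y,Z\in\ob_F(X)$. Each of $X\cap Y$ and $X\cap Z$ is $X$ or $X\setminus F$. Hence $X\cap Y\cap Z$ equals $X\cap Y$ or $X\cap Z$, and 5(b) gives $Y\cap Z\in\ob_F(X)$.
\end{proof}

\section{Proof of the finite classification with weak 5(c)}\label{app:weak}

\begin{proof}[Proof of Theorem \ref{weak} (uses Lemma \ref{transfer})]
	The function with no obligations is a model. Each $\ob_F$ satisfies 5(a)(b)(d)(e), as checked in Appendix \ref{app:main}, and satisfies 5(c$^-$) because $X\setminus(Y\cap Z)=(X\setminus Y)\cup(X\setminus Z)$.

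	Conversely, let $\ob$ be a model with at least one obligation, and define $Q$ by \eqref{Q}. As before, $\ob(X)\subseteq\ob_Q(X)$ for all $X$. Let $Y\in\ob_Q(X)$, and consider the finitely many sets
	\[
		X\qquad\text{and}\qquad X\setminus\{q\}\quad(q\in X\setminus Y).
	\]
	Each contains the nonempty set $X\cap Y$. In the context $X$, each has a violation set that is empty or a singleton subset of $Q$, and so is contained in the violation set of some obligation. By the lemma they all belong to $\ob(X)$. Their intersection is $X\cap Y\ne\emptyset$, so repeated use of 5(c$^-$) gives $X\cap Y\in\ob(X)$. Then $Y\in\ob(X)$ by 5(b), and $\ob=\ob_Q$.
\end{proof}

Theorem \ref{weak} does need finiteness. For infinite $W$, let $Y\in\ob(X)$ mean that $X\cap Y\ne\emptyset$ and $X\setminus Y$ is finite. The checks made for $\ob_F$ show that this function also satisfies 5(a)(b)(c$^-$)(d)(e). Since $W\setminus\{w\}\in\ob(W)$ for every $w$, it could equal $\ob_F$ only for $F=W$. But singletons belong to $\ob_W(W)$ and not to $\ob(W)$.

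\end{document}
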